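# Noise tolerance of listwise learning to rank: DCG is the only order-preserving monotone metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance labels contain errors, and rankers are usually trained and compared as if they did not. Haddad justified this practice for label-symmetric pointwise and pairwise losses and for DCG: under symmetric binary noise, these losses preserve the order of scoring functions. We replace that sufficient condition with a necessary and sufficient one, for monotone losses on lists of any length and with any number of relevance grades. Under any single ergodic and stochastically monotone noise channel, every order-preserving monotone ranking metric is additive over ranks. If the channel is strictly monotone, the metric must be a DCG, and the channel determines its gain function. In particular, NDCG, MAP and ERR are not order-preserving. We also give an exact formula for the worst-case cost of ignoring the noise with any bounded loss. For these three metrics we determine that cost up to absolute constants, with lower bounds for every selection rule that does not know the noise rate.

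## 1 Introduction

Rankers are commonly evaluated with listwise metrics such as NDCG, MAP and ERR, using graded labels from imperfect judges. A basic question is whether the ranker that wins on the observed labels also wins on the true ones. Haddad [8] calls a loss *order-preserving* when this is guaranteed at the level of expected risks. The main theorem of [8] says that a pointwise or pairwise margin loss $\psi$ has this property under symmetric binary noise if $\psi(x)+\psi(-x)$ is constant. DCG is handled by a separate calculation. NDCG, MAP, ERR, graded relevance and query-dependent noise are left open.

We characterize order preservation for all monotone losses, whether pointwise, pairwise or listwise (Theorem 4.1). A strictly monotone channel has a distinguished increasing gain function $G$. A non-degenerate monotone loss tolerates that channel exactly when its score-dependent part is linear in the gains $G(Y_i)$. Label symmetry and DCG are special cases. The theorem also determines how the noise may vary between queries (Corollary 4.5).

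We then measure the cost of using a loss that is not order-preserving (Theorems 4.7–4.9). For binary lists of length $m\ge3$ and a common flip probability of at most $\rho\le 1/4$, the worst-case excess clean risk of the noisy risk minimizer is as follows.

| Metric | Arbitrary queries | Exactly $N$ relevant documents per query |
|---|---|---|
| DCG [8] | $0$ | $0$ |
| NDCG@$k$, $k\ge2$ | $\Theta(\min\{1,m\rho\})$ | $0$ |
| MAP | $\Theta(\min\{1,m\rho\})$ | $\Theta(\min\{1,\rho\log(m/N)\})$, for $N\ge2$ and large $m/N$ |
| ERR | $\Theta(\rho\log\min\{m,1/\rho\})$ | not treated |

## 2 Related work

The symmetry condition comes from classification. Ghosh et al. prove that it suffices for tolerance of uniform noise, with two classes [5] or more [6]. Lemire Paquin et al. [11] study a general way to symmetrize multiclass losses. The closest converse is due to van Rooyen et al. [15], who show that symmetry is necessary for a binary pointwise loss to preserve order at all symmetric noise rates. They use the fact that two expected losses inducing the same order are affinely related. Our Lemma 4.3 adapts this idea to lists. Toner and Storkey [14] instead fix the 0-1 loss and ask which noise preserves its order. These results concern one label at a time, whereas a listwise loss can contain interactions among many labels.

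For pairs, Menon et al. [13] show that AUC is immune to class-conditional corruption, and Charoenphakdee et al. [2] extend this to symmetric surrogates. Like the results of [8], these are sufficient conditions for binary labels.

In retrieval evaluation, Carterette and Soboroff [1] and Li and Smucker [12] study the effect of judging errors experimentally. Goldberg et al. [7] correct precision and DCG for such errors. Jeunen et al. [9] show that NDCG can order systems differently from DCG because normalization reweights queries. A related reweighting separates clean from noisy NDCG in Theorem 4.9.

The increment matrix of a monotone Markov chain and its increasing eigenvector are classical; see Daley [4] and Keilson and Kester [10]. We use them to rule out interactions between labels.

## 3 Background and Notation

Let $\mathcal Y=\{0,\dots,K-1\}$, with $K\ge2$, be the set of grades. A *problem* is a joint distribution of a query $Q$ and a list $(X_i,Y_i)_{i\le m}$. It is *iid* if the documents are iid given $Q$, which is the model of [8].

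A *channel* is a stochastic matrix $T$ on $\mathcal Y$. Given the query and the list, the noisy labels are independent, and $\tilde Y_i$ has distribution $T(Y_i,\cdot)$. Write $\mathbf T=T^{\otimes m}$, so that $\mathbf TF(y)=\mathbb E[F(\tilde Y)\mid Y=y]$.

Let $\mathbb R^m_*$ be the set of vectors with distinct nonzero entries. Scoring functions are bounded, and we exclude ties by requiring $f(X)=(f(X_i))_{i\le m}\in\mathbb R_*^m$ almost surely.

A *loss* is a function $\ell:\mathbb R_*^m\times\mathcal Y^m\to\mathbb R$ that is bounded on bounded sets and unchanged when scores and labels are permuted together. We assume that it is continuous on $\mathbb R_*^m$. This allows the 0-1 loss and all rank-based losses, and it is used only to prove necessity. The clean and noisy risks are
$$L(f)=\mathbb E\,\ell(f(X),Y),\qquad \tilde L(f)=\mathbb E\,\ell(f(X),\tilde Y).$$

A *difference* of $\ell$ is a function $D=\ell(s,\cdot)-\ell(s',\cdot)$ on $\mathcal Y^m$. Taking $s=f(X)$ and $s'=g(X)$ gives the *gap vector*
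$$(a,\tilde a):=\big(L(f)-L(g),\ \tilde L(f)-\tilde L(g)\big)=\big(\mathbb E\,D(Y),\ \mathbb E\,\mathbf TD(Y)\big).\tag{1}$$
The feature space is arbitrary, so we may identify a document with the triple ($f$-score, $g$-score, label). Mixing problems as separate queries averages their gap vectors. Exchanging the two scores negates the gap vector.

**Definition 3.1 (order-preserving losses).** A loss is *order-preserving* under $T$ if $\operatorname{sign}a=\operatorname{sign}\tilde a$ for all problems and all $f,g$. A *reversal* is a case in which $a>0>\tilde a$.

*Remark.* The definition in [8] requires $\tilde a=(2\gamma-1)a$, where $1-\gamma$ is the flip probability. We require only agreement of signs, and derive proportionality from it.

**Definition 3.2 (monotone losses).** A loss is *monotone* if, whenever $s'$ is obtained from $s$ by raising $s_i$, the improvement $\ell(s,y)-\ell(s',y)$ is nondecreasing in $y_i$. It is *non-degenerate* if some such improvement depends on $y_i$.

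Monotonicity says that promoting a document helps at least as much when the document is more relevant.

A *metric* is a function $M$ of the labels listed in decreasing order of score, and its loss is $-M$. Let $\tau_r$ exchange positions $r$ and $r+1$. The *swap gains*
$$D_r(y)=M(y)-M(\tau_ry)$$
are differences of this loss. Raising a score performs a sequence of adjacent swaps. Hence $M$ is monotone if and only if each $D_r$ is nondecreasing in $y_r$.

For $h:\mathcal Y\to\mathbb R$ and $1\le t,t'<K$, put $\partial h(t)=h(t)-h(t-1)$ and
$$S(t,t')=\mathbb P(\tilde Y_1\ge t'\mid Y_1=t)-\mathbb P(\tilde Y_1\ge t'\mid Y_1=t-1).$$
Since $h(y)=h(0)+\sum_{t'\le y}\partial h(t')$, we have
$$\partial(Th)=S\,\partial h.\tag{2}$$

**Definition 3.3 (monotone channels).** A channel is *ergodic* if some power of $T$ has only positive entries. We then write $\mu$ for its stationary distribution. It is *monotone* if $S\ge0$ entrywise. It is *strictly monotone* if, in addition, $S$ is nonzero and irreducible.

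Under a monotone channel, a higher true grade produces a stochastically higher observed grade. Binary noise with flip probabilities $\rho_0,\rho_1>0$ and $\rho_0+\rho_1<1$ is ergodic and strictly monotone, with $S=1-\rho_0-\rho_1$. Graded examples appear in Section 5.

## 4 Order preservation

We first characterize the order-preserving monotone losses and apply the result to the standard metrics. We then quantify the failure of order preservation and pass to finite samples.

### 4.1 Monotone losses

Order preservation forces all differences of a loss into one eigenspace of $\mathbf T$. Such an eigenspace may contain interactions among many labels. Monotonicity supplies a nonnegative eigenvector, and we show that this excludes them.

**Theorem 4.1.** *Let $T$ be an ergodic monotone channel.*

**(a)** *A monotone metric $M$ is order-preserving if and only if*
$$M(y)=b(y)+\sum_{r=1}^mG_r(y_r),$$
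*where $b$ is symmetric (independent of the ranking) and $TG_r=\lambda G_r$ for a common $\lambda>0$.*

*Now let $T$ be strictly monotone as well. Up to a positive factor, it has exactly one nonconstant nondecreasing eigenvector $G$. This eigenvector is strictly increasing, and its eigenvalue $\kappa$ lies in $(0,1)$.*

**(b)** *For a non-degenerate monotone loss $\ell$, the following are equivalent.*

1. *$\ell$ is order-preserving.*
2. *No iid problem with two queries has a reversal.*
3. *There are functions $b,w_1,\dots,w_m$ such that*
$$\ell(s,y)=b(y)-\sum_{i=1}^mw_i(s)\,G(y_i).\tag{3}$$
4. *$\tilde L(f)-\tilde L(g)=\kappa\,(L(f)-L(g))$ for all problems and all $f,g$.*

**(c)** *A monotone metric is order-preserving if and only if, up to a symmetric term, it is a DCG $\sum_rw_rG(y_r)$ with $w_1\ge\dots\ge w_m$.*

The proof uses three lemmas.

**Lemma 4.2.** *Suppose two problems have gap vectors with $d=a_1\tilde a_2-a_2\tilde a_1\ne0$. After possibly exchanging the scores in either problem, some mixture of the two has gap vector $(e,-e)$ with $e>0$. If all four entries lie in $[-1,1]$, then $e\ge|d|/4$.*

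*Proof.* We have
$$(a_2+\tilde a_2)(a_1,\tilde a_1)-(a_1+\tilde a_1)(a_2,\tilde a_2)=(d,-d).$$
Multiply by $\operatorname{sign}d$ and divide by $|a_1+\tilde a_1|+|a_2+\tilde a_2|$, which is nonzero because $d\neq0$. A negative weight is realized by exchanging the scores. ∎

**Lemma 4.3.** *Let the loss and channel be arbitrary. If no iid problem with two queries has a reversal, there is $\lambda\in\mathbb R$ such that $\mathbf TD=\lambda D$ for every difference $D$. The loss is order-preserving if and only if this identity holds with some $\lambda>0$.*

*Proof.* By Lemma 4.2, the gap vectors of all single-query iid problems lie on one line through the origin. If this line is $\tilde a=\lambda a$, put $\Psi=\mathbf TD-\lambda D$. If it is $a=0$, put $\Psi=D$. In both cases $\Psi$ is a symmetric function of the $m$ triples $(s_i,s_i',y_i)$, and $\int\Psi\,d\alpha^{\otimes m}=0$ for every document distribution $\alpha$ with bounded atomless scores.

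Fix $s,s'\in\mathbb R_*^m$ and $y$. Let $\alpha_i$ have label $y_i$ and scores uniform on a small square around $(s_i,s_i')$. For $\alpha=\sum_it_i\alpha_i$, the integral is a homogeneous polynomial in $t$. It vanishes on the simplex, and hence identically. Its coefficient of $t_1\cdots t_m$ is $m!\int\Psi\,d\alpha_1\cdots d\alpha_m$. Shrinking the squares gives $\Psi(s,s',y)=0$. This proves the first claim, since any $\lambda$ works if all differences vanish.

If the loss is order-preserving and some $D(y)\ne0$, the corresponding deterministic list shows that $\lambda>0$. The converse follows from (1). ∎

**Lemma 4.4.** *Let $T$ be ergodic and monotone. Suppose $D:\mathcal Y^m\to\mathbb R$ is nondecreasing in $y_i$ and $\mathbf TD=\lambda D$. Write $z$ for the other $m-1$ labels, and put*
$$u(t,z)=D(t,z)-D(t-1,z),\qquad \bar u(t)=\sum_z\pi(z)u(t,z),\qquad\pi=\mu^{\otimes(m-1)}.$$
*Then $S\bar u=\lambda\bar u$. If $\lambda>0$, then $u(t,z)=\bar u(t)$ for all $t,z$.*

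*Proof.* Let $P=T^{\otimes(m-1)}$. By (2), $(S\otimes P)u=\lambda u$. Averaging over $z$ with respect to $\pi$ gives $S\bar u=\lambda\bar u$.

Ergodicity gives $\pi>0$ and $\eta_j:=\max_{z,z'}|P^j(z,z')/\pi(z')-1|\to0$. Suppose $\lambda>0$. Because $S$ and $u$ are nonnegative,
$$\begin{aligned}\lambda^j|u(t,z)-\bar u(t)|&=\Big|\sum_{t',z'}S^j(t,t')\big(P^j(z,z')-\pi(z')\big)u(t',z')\Big|\\&\le\eta_j\,(S^j\bar u)(t)=\eta_j\lambda^j\bar u(t).\end{aligned}$$
Divide by $\lambda^j$ and let $j\to\infty$. ∎

*Proof of Theorem 4.1.* **Part (a).** If $M$ has the stated form, each difference is a sum of terms $\pm G_r(y_i)$. Thus $\mathbf TD=\lambda D$, and $M$ is order-preserving.

Conversely, Lemma 4.3 gives $\mathbf TD_r=\lambda D_r$ for all $r$, with a common $\lambda>0$. By Lemma 4.4, the increments of $D_r$ in $y_r$ form a vector $\bar u_r\ge0$ that does not depend on the other labels, and $S\bar u_r=\lambda\bar u_r$.

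Let $h_r$ be the function with $\partial h_r=\bar u_r$ and $\mu$-mean zero. Then $Th_r-\lambda h_r$ has zero increments and zero mean, so it vanishes. Since $D_r(y)=0$ when $y_r=y_{r+1}$,
$$D_r(y)=h_r(y_r)-h_r(y_{r+1}).\tag{4}$$
Put $G_r=\sum_{j=r}^{m-1}h_j$, with $G_m=0$. The metric $\sum_rG_r(y_r)$ also has the swap gains (4). Its difference from $M$ is invariant under all adjacent swaps, and is therefore symmetric.

**The eigenvector $G$.** Let $\mathcal V$ be the space of functions on $\mathcal Y$ with $\mu$-mean zero. It is invariant under $T$. By (2), the bijection $\partial:\mathcal V\to\mathbb R^{K-1}$ makes $T|_{\mathcal V}$ similar to $S$. Ergodicity gives $T^j\to0$ on $\mathcal V$, so the spectral radius $\kappa$ of $S$ is less than $1$.

By the Perron–Frobenius theorem, $\kappa$ is a positive simple eigenvalue of $S$ with a positive eigenvector, and every nonnegative eigenvector is a multiple of that one. Let $G\in\mathcal V$ have it as its vector of increments. Any nonconstant nondecreasing eigenvector of $T$ has proportional increments and eigenvalue $\kappa\ne1$. It therefore lies in $\mathcal V$ and is a positive multiple of $G$.

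**Part (b).** The implications $3\Rightarrow4\Rightarrow1\Rightarrow2$ follow from (1) and the definitions.

Assume 2 and take $\lambda$ from Lemma 4.3. By non-degeneracy, some difference has increments $u\ge0$ that are not all zero. By Lemma 4.4, $\bar u$ is a nonzero nonnegative eigenvector of $S$ with eigenvalue $\lambda$. Hence $\lambda=\kappa$.

The functions on $\mathcal Y^m$ split into the $\mathbf T$-invariant spaces $\mathcal V^{\otimes I}$, $I\subseteq\{1,\dots,m\}$, of the Hoeffding decomposition. For $I=\emptyset$ the eigenvalue is $1$. For $|I|\ge2$ the spectral radius is $\kappa^{|I|}<\kappa$. So the $\kappa$-eigenspace of $\mathbf T$ is spanned by $G(y_1),\dots,G(y_m)$. Taking $b=\ell(s_0,\cdot)$ for a fixed $s_0$ gives (3).

**Part (c).** Each $h_r$ in (4) is nondecreasing, has mean zero and satisfies $Th_r=\lambda h_r$. It is therefore a nonnegative multiple of $G$. The converse is contained in (a). ∎

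*Remark (recovering label symmetry).* For symmetric binary noise with $1/2<\gamma<1$, we have $G(y)=2y-1$ and $\kappa=2\gamma-1$. Split a margin loss into even and odd parts, $\psi=\psi_e+\psi_o$. Its pointwise and pairwise versions are
$$\psi_e(s_1)+\psi_o(s_1)(2y_1-1)\quad\text{and}\quad\psi_e(s_1-s_2)\,\mathbb I(y_1\ne y_2)+\psi_o(s_1-s_2)(y_1-y_2).$$
Each has the form (3) exactly when $\psi_e$ is constant away from zero. The implication $3\Rightarrow4$ needs neither monotonicity nor continuity, so it gives the main theorem of [8].

The pairwise risk in [8] is conditioned on the two labels being different. This changes the slope to $\kappa\,\mathbb P(Y_1\ne Y_2)/\mathbb P(\tilde Y_1\ne\tilde Y_2)$. It equals the value $2\gamma-1$ stated there when classes are balanced in each query, but not in general.

**Corollary 4.5.** *Let each query use its own channel from a family $\mathcal T$ of ergodic strictly monotone channels. A non-degenerate monotone loss preserves order for every such assignment if and only if it has the form (3) for each $T\in\mathcal T$ and all these channels have the same $\kappa$.*

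*Proof.* Under these conditions every query satisfies $\tilde a=\kappa a$, and so does their mixture. Conversely, constant assignments force (3). If two channels have different values of $\kappa$, applying them to a problem with $a\neq0$ gives independent gap vectors. Lemma 4.2 then gives a reversal. ∎

For binary DCG, the two flip probabilities may therefore vary freely between queries, provided that $\rho_0+\rho_1$ stays fixed. It is suggested in [8] that noise proportional to prevalence might be tolerated. This fails for DCG, because queries of different prevalence then have different slopes.

### 4.2 NDCG, MAP and ERR are not order-preserving

Let $m\ge3$ and $2\le k\le m$. Put $w_r=1/\log_2(1+r)$ for $r\le k$, and $w_r=0$ otherwise. Let $\Gamma$ be a strictly increasing gain with $\Gamma(0)=0$, and let $R:\mathcal Y\to[0,1]$ be strictly increasing. Define
$$\mathrm{NDCG@}k(y)=\frac{\sum_rw_r\Gamma(y_r)}{\mathrm{maxDCG}(y)},\qquad \mathrm{ERR}(y)=\sum_r\frac{R(y_r)}r\prod_{i<r}(1-R(y_i)).$$
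Here maxDCG is the maximum of the numerator over rankings, and ERR is the metric of [3]. For binary labels with $N=\sum_iy_i$, define
$$\mathrm{AP}(y)=\frac1N\sum_r\frac{y_r}r\sum_{i\le r}y_i.$$
Its mean over queries is MAP. We use the convention $0/0=0$.

**Proposition 4.6.** *None of these metrics is order-preserving under any ergodic monotone channel.*

*Proof.* The swap gains of NDCG@$k$, AP and ERR are, respectively,
$$\frac{(w_r-w_{r+1})(\Gamma(y_r)-\Gamma(y_{r+1}))}{\mathrm{maxDCG}(y)},\qquad\frac{(y_r-y_{r+1})(1+\sum_{i<r}y_i)}{r(r+1)N},\qquad\frac{R(y_r)-R(y_{r+1})}{r(r+1)}\prod_{i<r}(1-R(y_i)).\tag{5}$$
The last two are nondecreasing in $y_r$ by inspection.

For the first, let $x=\Gamma(y_r)$ and $v=\Gamma(y_{r+1})$, and write $J(x)$ for maxDCG. As a maximum of affine functions with nonnegative coefficients, $J$ is nondecreasing and $J(x)/x$ is nonincreasing. The ratio $(x-v)/J(x)$ is therefore nondecreasing for $x\le v$. For $x>v$ it is the product of the nonnegative nondecreasing functions $1-v/x$ and $x/J(x)$. So all three metrics are monotone.

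For NDCG@$k$ and AP, $D_1(1,0,y_3,0,\dots,0)$ depends on $y_3$. For ERR, $D_2(y_1,1,0,\dots,0)$ depends on $y_1$. In each case (4) fails. ∎

### 4.3 The cost of ignoring the noise

Let $\mathcal A$ be a nonempty set of pairs $(y,T)$. Call a problem with query-dependent channels $T_Q$ *admissible* if $(Y,T_Q)\in\mathcal A$ almost surely. For $\epsilon\ge0$, define
$$\Delta(\epsilon)=\sup\{L(f)-L(g):\ \tilde L(f)-\tilde L(g)\le\epsilon\},$$
where the supremum is over admissible problems and pairs $f,g$. Thus $\Delta(0)$ is the worst excess clean risk of a noisy risk minimizer, over all function classes. A duality argument computes it.

**Theorem 4.7.** *For every bounded loss,*
$$\Delta(\epsilon)=\min_{c\ge0}\{c\epsilon+\omega(c)\},\qquad\text{where}\quad\omega(c)=\sup_{D,\ (y,T)\in\mathcal A}|D(y)-c\,\mathbf TD(y)|.$$

*Proof.* By (1), $a\le c\tilde a+\omega(c)$ for every $c\ge0$, which gives the upper bound.

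Let $\mathcal C$ be the convex hull of the points $(D(y),\mathbf TD(y))$. It is bounded and symmetric about the origin, and each of its points is an admissible gap vector. If $\tilde a=0$ throughout $\mathcal C$, equality holds with $c=0$.

Otherwise, $F(x)=\sup\{a:(a,\tilde a)\in\mathcal C,\ \tilde a\le x\}$ is concave, nondecreasing and finite on a neighborhood of $[0,\infty)$. Let $c\ge0$ be a supergradient at $\epsilon$. Every point of $\mathcal C$ satisfies $a\le F(\tilde a)\le F(\epsilon)+c(\tilde a-\epsilon)$. By the symmetry of $\mathcal C$, we get $c\epsilon+\omega(c)\le F(\epsilon)\le\Delta(\epsilon)$. ∎

For the rest of this subsection, labels are binary and $0<\rho\le1/4$. For ERR we take $R(0)=0$ and $R(1)=\theta\in[1/2,1]$, so that $\theta=1$ gives reciprocal rank. All implied constants are absolute. Put
$$\varphi(\rho)=\begin{cases}\min\{1,m\rho\}&\text{for NDCG@}k\text{ and AP},\\ \rho\log\min\{m,1/\rho\}&\text{for ERR}.\end{cases}$$

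**Theorem 4.8.** *The following hold for each of the three metrics.*

**(a)** *If all flip probabilities are at most $\rho$, possibly depending on the query and the class, then $\Delta(\epsilon)\le\epsilon+O(\varphi(\rho))$.*

**(b)** *For some symmetric flip probability $\delta\le\rho$, an iid problem with two queries has gap vector $(e,-e)$ with $e=\Omega(\varphi(\rho))$.*

**(c)** *Consider any rule, possibly randomized, that selects from the class $\{f,g\}$ and knows only that the noise is symmetric with flip probability at most $\rho$. At every sample size, its expected excess clean risk is $\Omega(\varphi(\rho))$ on some iid problem.*

*Proof.* **Part (a).** By Theorem 4.7 with $c=1$, it suffices to show that
$$\|M-\mathbf TM\|_\infty=O(\varphi(\rho)).\tag{6}$$
The metrics take values in $[0,1]$, and some label is flipped with probability at most $\min\{1,m\rho\}$. This covers NDCG@$k$ and AP.

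ERR changes by at most $1/r$ if the first flip is at rank $r$. Let $j=\min\{m,\lfloor1/\rho\rfloor\}\ge3$. Ranks up to $j$ contribute at most $\rho\sum_{r\le j}1/r$ to the expected change. Later ranks, if there are any, contribute at most $1/(j+1)\le\rho$. This proves (6).

**Part (b).** We construct two deterministic lists whose gap vectors have a large determinant, and then replace them by iid queries. Write $\kappa=1-2\delta$.

*Step 1: NDCG and AP.* Let $Z(N)=\sum_{r\le N}w_r$ for NDCG@$k$, and $Z(N)=N$ for AP. Consider a list that begins with the labels $1,0$ and has $N$ relevant documents. Let $g$ keep this order and let $f$ exchange the first two documents. By (5), the ratio $\tilde a/a$ is
$$\lambda_N=\kappa\,Z(N)\,\mathbb E\frac1{Z(1+W_N)},\qquad W_N\sim\mathrm{Bin}(N-1,1-\delta)+\mathrm{Bin}(m-N-1,\delta),\tag{7}$$
with independent summands. Use the lists $(1,0,0,\dots,0)$ and $(1,0,1,0,\dots,0)$. Their clean gaps $a_1,a_2$ exceed $1/5$. Separating the cases of zero, one and at least two flips gives
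$$\lambda_1/\kappa=1-(m-2)\delta\Big(1-\frac{Z(1)}{Z(2)}\Big)+O(m^2\delta^2),$$
$$\lambda_2/\kappa=1-(m-3)\delta\Big(1-\frac{Z(2)}{Z(3)}\Big)+\delta\Big(\frac{Z(2)}{Z(1)}-1\Big)+O(m^2\delta^2).$$
For both metrics, $Z(2)/Z(3)-Z(1)/Z(2)\ge0.15$. Hence $(\lambda_2-\lambda_1)/\kappa\ge0.05\,m\delta-O(m^2\delta^2)$.

Take $\delta=\min\{\rho,c_0/m\}$ for a small absolute constant $c_0$. The determinant $a_1a_2(\lambda_2-\lambda_1)$ is then $\Omega(\varphi(\delta))$, and $\varphi(\delta)\ge c_0\varphi(\rho)$.

*Step 2: ERR.* Take $\delta=\rho$ and the list $(1,0,\dots,0)$, ranked in this order by $g$. Let $f$ move the relevant document to rank $2$ in the first example and to rank $m$ in the second. By (5), moving it from rank $r$ to rank $r+1$ adds
$$\frac\theta{r(r+1)}\big(1,\ \kappa(1-\theta\delta)^{r-1}\big)$$
to the gap vector. With $j$ as in part (a), the absolute determinant is
$$\frac{\kappa\theta^2}2\sum_{r<m}\frac{1-(1-\theta\delta)^{r-1}}{r(r+1)}\ \ge\ \frac{\kappa\theta^3\delta}4\sum_{r=2}^{j-1}\frac{r-1}{r(r+1)}=\Omega(\varphi(\delta)).$$

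*Step 3: passing to iid queries.* In each example, documents $4,\dots,m$ are irrelevant and form a block that $f$ and $g$ order identically. Draw scores uniformly from suitable disjoint intervals, using one interval for the whole block. The same gap vector is then produced by a distribution
$$P=\alpha_1\otimes\alpha_2\otimes\alpha_3\otimes\beta^{\otimes(m-3)}$$
with atomless scores. For a signed measure $\nu$ on lists, define
$$v(\nu)=\Big(\int D\,d\nu,\ \ \varphi(\delta)^{-1}\int(\mathbf TD-D)\,d\nu\Big).$$
This linear map is unchanged when $\nu$ is replaced by its average $\operatorname{Sym}\nu$ over permutations of the documents. By (6), $|v(\nu)|=O(\|\nu\|)$, where the norm is total variation. Steps 1 and 2 give $|\det(v(P_1),v(P_2))|=\Omega(1)$ for the two examples.

For either example and $t\in[0,1]^3$, the measure
$$\Phi(t)=\Big(\beta+\frac1m\sum_{i=1}^3t_i(\alpha_i-\beta)\Big)^{\otimes m}$$
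describes a single iid query. By the product rule, its partial derivatives of order $l$ have norm at most $2^l$. Also, for $I\subseteq\{1,2,3\}$,
$$\partial_I\Phi(0)=\frac{m!}{(m-|I|)!\,m^{|I|}}\operatorname{Sym}\Big(\bigotimes_{i\in I}(\alpha_i-\beta)\otimes\beta^{\otimes(m-|I|)}\Big).$$
The prefactor is at least $2/9$, and the symmetrized measures on the right sum over $I$ to $\operatorname{Sym}P$.

Replace each derivative by its forward difference quotient with step $h\le1$. The quotient is an average of $\partial_I\Phi$ over $[0,h]^I$, so the error is $O(h)$, uniformly in $m$. Thus $\operatorname{Sym}P$ is within $O(h)$ of a linear combination of the eight measures $\Phi(t)$, $t\in\{0,h\}^3$, with coefficients $O(h^{-3})$.

Fix $h$ to be an absolute constant small enough that the determinant for the two approximations is still $\Omega(1)$. By bilinearity, two single iid queries $\Phi_1,\Phi_2$ satisfy $|\det(v(\Phi_1),v(\Phi_2))|=\Omega(1)$. Their gap vectors have absolute determinant $\Omega(\varphi(\delta))$. Lemma 4.2 now gives (b).

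**Part (c).** Compare the problem in (b), observed at noise rate $\delta$, with the problem whose clean distribution is that noisy distribution, observed without noise. Both are iid, and they generate identically distributed data. Choosing $f$ costs $e$ in the first, and choosing $g$ costs $e$ in the second. The two expected excess risks therefore sum to $e$. ∎

By Theorem 4.8, one expected error per list is enough to cost NDCG and MAP a constant amount of risk. The examples use queries with different numbers of relevant documents. Both metrics are much more tolerant when that number is fixed.

**Theorem 4.9.** *Let the noise be symmetric with flip probability $\rho$, and let $\kappa=1-2\rho$.*

**(a)** *If every list has exactly $N$ relevant documents, $0<N<m$, then NDCG@$k$ satisfies $\tilde a=\lambda_Na$, with $\lambda_N>0$ given by (7) at $\delta=\rho$. If lists are unrestricted and $k,\rho$ are fixed, then*
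$$\lim_{m\to\infty}\Delta(0)=\frac{Z(k)-1}{Z(k)+1}.$$

**(b)** *If every list has exactly $N$ relevant documents, $2\le N\le m-2$, then AP satisfies*
$$\Delta(0)\le2\rho\,\big(4+\log(m/N)\big).$$
*When $m/N$ exceeds an absolute constant, $\Delta(0)=\Theta(\min\{1,\rho\log(m/N)\})$.*

*Proof.* Write $\tilde N=\sum_i\tilde Y_i$. All expectations are conditional on $Y=y$.

**Part (a).** For fixed $N$, symmetry shows that $\mathbb E[\tilde Y_i/Z(\tilde N)]$ depends only on $y_i$, and so is affine in $y_i$. Evaluating at $y=(1,0,\dots)$ shows that its slope is
$$\mathbb E\frac{\tilde Y_1-\tilde Y_2}{Z(\tilde N)}=\kappa\,\mathbb E\frac1{Z(1+W_N)}.$$
Summing against the discounts gives $\mathbf TD(y)=\lambda_ND(y)$. For $N\in\{0,m\}$, both $D(y)$ and $\mathbf TD(y)$ vanish.

The variable $W_N$ stochastically dominates $\mathrm{Bin}(m-2,\rho)$. Hence $\lambda_N-\kappa Z(N)/Z(k)\to0$ uniformly in $N$. All differences are at most $1$ in absolute value, and for $m\ge2k$ this is attained at both $N=1$ and $N=k$. Therefore
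$$\max_{N\in\{1,k\}}|1-c\lambda_N|\le\omega(c)\le\max_{0<N<m}|1-c\lambda_N|.$$
The minimum over $c$ of either bound has the form $(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$. Both minima tend to the stated limit, so Theorem 4.7 completes the proof.

**Part (b).** We have
$$\mathrm{AP}(y)=\frac1N\Big(\sum_r\frac{y_r}r+\sum_{i<r}\frac{y_iy_r}r\Big).$$
For fixed $N$, symmetry gives constants such that, for $i\ne r$,
$$\mathbb E\frac{\tilde Y_r}{\tilde N}=A_0+A_1y_r,\qquad\mathbb E\frac{\tilde Y_i\tilde Y_r}{\tilde N}=B_0+B_1(y_i+y_r)+B_2y_iy_r.$$
Take $y=(1,0,1,0,\dots)$ and $W=\sum_{i\ge5}\tilde Y_i$. Then
$$\begin{aligned}A_1&=\mathbb E\frac{\tilde Y_1-\tilde Y_2}{\tilde N}=\kappa\,\mathbb E\frac1{1+\tilde Y_3+\tilde Y_4+W},\\ B_1&=\mathbb E\frac{(\tilde Y_1-\tilde Y_2)\tilde Y_4}{\tilde N}=\kappa\rho\,\mathbb E\frac1{2+\tilde Y_3+W},\\ B_2&=\mathbb E\frac{(\tilde Y_1-\tilde Y_2)(\tilde Y_3-\tilde Y_4)}{\tilde N}=\kappa^2\,\mathbb E\frac1{2+W}.\end{aligned}$$
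Since $1/2\le\kappa\le1$, the ratio $\zeta=B_1/B_2$ lies in $[2\rho/3,2\rho]$. Conditional on $W$, the last expectation in $A_1$ equals
$$\frac1{2+W}\Big(1+\rho(1-\rho)\Big(\frac1{1+W}-\frac1{3+W}\Big)\Big).$$
Thus $1\le A_1/B_2\le(1+\rho)/\kappa\le1+6\rho$. It follows that $\xi=(A_1-B_1-B_2)/B_2$ satisfies $|\xi|\le6\rho$.

Define
$$U(y)=\frac1N\sum_r\frac{y_r}r,\qquad V(y)=\frac1N\sum_ry_r\sum_{j=r+1}^m\frac1j,\qquad\Lambda=\log\frac mN.$$
Using $\sum_{i<r}(y_i+y_r)/r=N(1-U+V)$, we obtain
$$\frac{\mathbf T\,\mathrm{AP}}{NB_2}=\text{constant}+\mathrm{AP}+\xi U+\zeta V.\tag{8}$$
Here $0\le U\le1$ and $0\le V\le\frac1N\sum_{r\le N}\log(m/r)\le1+\Lambda$. Hence $\omega(1/(NB_2))\le6\rho+2\rho(1+\Lambda)$, which is the stated upper bound. Also $\Delta(0)\le1$, because AP lies in $[0,1]$.

For the lower bound, let $m\ge2N$. Compare the perfect ranking with two others. The first places the relevant documents at ranks $N+1,\dots,2N$, and the second places them last. Both clean gaps lie in $[1/2,1]$.

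In the first comparison, $V$ drops by at most $\frac1N\log\binom{2N}N<2$. In the second, it drops by at least $\sum_{j=N+1}^{m-N+1}1/j\ge\Lambda-2$. By (8), the ratio $\tilde a/(NB_2\,a)$ is at most $\sigma_1=1+20\rho$ in the first comparison. Once $\Lambda$ exceeds an absolute constant, it is at least $\sigma_2=\sigma_1+\rho\Lambda/3$ in the second. For every $c\ge0$,
$$\omega\Big(\frac c{NB_2}\Big)\ge\frac12\max\{1-c\sigma_1,\ c\sigma_2-1\}\ge\frac{\sigma_2-\sigma_1}{2(\sigma_1+\sigma_2)}=\Omega(\min\{1,\rho\Lambda\}).$$
Theorem 4.7 gives the lower bound. ∎

### 4.4 Finite sample results

Let $\tilde L_n$ be the average loss on $n$ independent noisy lists from an admissible problem. The function $\Delta$ converts uniform convergence of $\tilde L_n$ into a guarantee for the clean risk, whether or not the loss is order-preserving.

**Corollary 4.10.** *Let the loss be bounded, and let $f_n\in\mathcal F$ satisfy $\tilde L_n(f_n)\le\inf_{\mathcal F}\tilde L_n+\epsilon_n$. Then*
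$$L(f_n)-\inf_{\mathcal F}L\le\Delta\Big(\epsilon_n+2\sup_{\mathcal F}|\tilde L_n-\tilde L|\Big).$$
*If $\mathcal F$ is finite and the loss takes values in an interval of length $1$, then with probability at least $1-\eta$,*
$$L(f_n)-\inf_{\mathcal F}L\le\Delta\Big(\epsilon_n+\sqrt{2\log(2|\mathcal F|/\eta)/n}\Big).$$

*Proof.* For every $g\in\mathcal F$, we have $\tilde L(f_n)-\tilde L(g)\le\epsilon_n+2\sup_{\mathcal F}|\tilde L_n-\tilde L|$. Apply the definition of $\Delta$. The second claim follows from Hoeffding's inequality and a union bound. ∎

For losses of the form (3), $\Delta(\epsilon)\le\epsilon/\kappa$. The consistency of empirical risk minimization shown in [8] thus extends to these listwise and graded losses, including under the query-dependent noise of Corollary 4.5. For NDCG, MAP and ERR, the additive term $O(\varphi(\rho))$ cannot be removed, by Theorem 4.8(c).

## 5 Examples

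The examples in this section are calculations; we report no experiments.

### 5.1 Common noise models

Suppose a judge reports each neighboring grade with probability $\rho\in(0,1/2)$ and the true grade otherwise. Then $S$ is tridiagonal, with $1-2\rho$ on the diagonal and $\rho$ beside it. Its positive eigenvector is $\sin(\pi t/K)$, so
$$G(y)=-\cos\frac{\pi(y+1/2)}K,\qquad\kappa=1-2\rho\Big(1-\cos\frac\pi K\Big).$$
The gain does not depend on $\rho$, so it can be used without estimating the noise rate. For five grades, rescaling it to $[0,1]$ gives approximately $0,\ 0.19,\ 0.5,\ 0.81,\ 1$. By Theorem 4.1(c), DCG with the usual gain $2^y-1$ is not order-preserving for $K\ge3$. DCG with linear gain is not order-preserving for $K\ge4$.

Suppose instead that each label is replaced by a uniformly random grade with a fixed probability in $(0,1)$. Then $S$ is a positive multiple of the identity. By Theorem 4.1(a), a monotone metric is order-preserving exactly when it is additive over ranks, up to a symmetric term.

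For binary NDCG@10 we have $Z(10)\approx4.54$. By Theorem 4.9(a), its worst-case excess risk tends to about $0.64$ as the lists grow, at every fixed flip probability in $(0,1/4]$.

### 5.2 The hypotheses of Theorem 4.1

None of the three hypotheses of part (a) can be dropped. Each example below has $m=3$, and its swap gain $D_2$ depends on $y_1$, so it is not additive.

*Monotonicity of the metric.* Under symmetric binary noise, $M(y)=(2y_1-1)(2y_2-1)$ is order-preserving with slope $\kappa^2$.

*Monotonicity of the channel.* Let $K=3$, $G=(-1,0,1)^\top$ and $H=(1,-2,1)^\top$. The channel $T=\frac13\mathbf 1\mathbf 1^\top+\frac1{12}HH^\top+\frac18GG^\top$ has positive entries, and it satisfies $TH=H/2$ and $TG=G/4$. The metric $2G(y_1)+G(y_2)+H(y_1)H(y_2)/6$ is monotone and order-preserving with slope $1/4$.

*Ergodicity.* Suppose relevant labels survive with probability $\kappa\in(0,1)$ and irrelevant labels are never flipped. Then $M(y)=y_1y_2$ is monotone and order-preserving with slope $\kappa^2$.

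The standard metrics still fail under this one-sided noise. The monomials $\prod_{i\in I}y_i$ form an eigenbasis of $\mathbf T$ with eigenvalues $\kappa^{|I|}$. If a metric distinguishes two rankings of a list with one relevant document, some difference has a nonzero linear term. Order preservation then forces $\lambda=\kappa$ in Lemma 4.3, so all swap gains must be linear. By (5), this is false for NDCG@$k$, AP and ERR.

## 6 Conclusion

Label symmetry and the noise tolerance of DCG are instances of one condition: the score-dependent part of the loss is linear in the increasing eigenvector of the channel. For non-degenerate monotone losses, this condition is necessary as well as sufficient under any single ergodic strictly monotone channel. NDCG, MAP and ERR fail it. For binary labels, we determined the worst-case cost of that failure up to absolute constants.

Our iid reversals use two queries, and losses that preserve order only for a single iid query may form a larger class. The sharp rates are proved only for binary labels. Noise that depends on the document features is outside our model.
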